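# A square-root limit on the zooming-in rate of deterministic gradient-based Nash equilibrium seeking under DoS attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fast a quantizer can zoom in during distributed Nash equilibrium (NE) seeking under Denial-of-Service (DoS) attacks. We use the setting of Feng, Ye, Xie and Xu: $N$ players have scalar actions, each partial derivative is $l$-Lipschitz, and the game is $\mu$-strongly monotone. We take $N$ large and $3\le l/\mu\le\sqrt N$. Consider any deterministic controller that learns the costs through derivative evaluations and updates its estimates once per successful transmission. We prove that its worst-case convergence factor $\gamma_1$ per successful transmission satisfies $1-\gamma_1=O(\mu\ln^4N/(l\sqrt N))$, whatever the graph and the data rate. On graphs of polylogarithmic diameter, a finite quantizer attains this bound up to logarithmic factors. The proof uses a nonlinear monotone operator, and we show that no quadratic game could replace it. Determinism matters too. With polynomially many evaluations per round and bounded $l/\mu$, the optimal time constant of randomized strategies is $N^{1/3}$, up to logarithmic factors.

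## I. Introduction

In distributed NE seeking, each player moves along its own partial derivative, evaluated at an estimate of the other actions [2]. When the estimates travel over digital links, linear convergence is obtained by shrinking the scale of a finite quantizer geometrically [3], [4]. The shrinking factor is then the guaranteed convergence rate.

Feng, Ye, Xie and Xu [1] extended this mechanism to the DoS model of [5]. Their scale is multiplied by a zooming-in factor $\gamma_1<1$ at each successful transmission and is held otherwise. The scheme has maximum resilience in that model, but its guarantee is slow: $1-\gamma_1<(\mu/(lN))^2$ (see Remark 1).

The constant $l$ in [1] bounds the Lipschitz constant of *one* player's derivative. The whole pseudo-gradient is therefore only $l\sqrt N$-Lipschitz, although one step in the proof of [1, Lemma 3] uses $l$ for it. If the factor $\sqrt N$ were an artifact of the analysis, a better controller could zoom in at a rate independent of $N$.

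The lower bounds known to us do not decide this. Those for monotone problems [6]–[9] use affine operators and concern the Lipschitz constant of the whole operator or of large blocks. Under the assumptions of [1], all affine instances can be solved with about $(l\sqrt N/\mu)^{2/3}$ evaluations (Section V). The nonlinear instances in [10]–[12] come from convex minimization. They give potential games, which accelerated gradient descent solves in about $(l\sqrt N/\mu)^{1/2}$ steps. An example requiring $l\sqrt N/\mu$ steps can thus be neither quadratic nor potential.

Our contributions, for large $N$ and $3\le l/\mu\le\sqrt N$, are the following. Rates are stated up to logarithmic factors.

- We construct games on which deterministic strategies have time constant at least $l\sqrt N/\mu$. This holds even with $N^5$ evaluation profiles per round and unlimited unilateral deviations from them. It covers the controller of [1] on every graph.
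- A quantized zooming-in and holding controller matches the bound, up to the diameter of the graph.
- For randomized strategies with $N^5$ profiles per round, the optimal time constant lies between $N^{1/3}$ and $(lN/\mu)^{1/3}$.

Section II gives the framework and Section III the building blocks of the hard games. Section IV contains the main results, Section V treats quadratic games, and Section VI concludes.

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the Euclidean, sum and maximum norms, and $e_j$ for the coordinate vectors. The symbols $c,C$ denote positive absolute constants that may change from line to line.

## II. Framework

Player $i\in\{1,\dots,N\}$ has action $x_i\in\mathbb R$ and cost $f_i(x)$. Let $P_i=\partial f_i/\partial x_i$ and $P=[P_1\cdots P_N]^T$.

**Assumption 1.** Each $f_i$ is $\mathcal C^2$, and each $P_i$ is $l$-Lipschitz on $\mathbb R^N$.

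**Assumption 2.** $(x-y)^T(P(x)-P(y))\ge\mu\|x-y\|^2$ for all $x,y$, where $\mu>0$.

The unique NE $x^*$ is then the zero of $P$.

**Assumption 3.** $\|x^*\|\le1$.

These imply the assumptions that [1] places on the game. Dividing the costs by $\mu$, we set $\mu=1$ and denote the resulting class by $\Gamma(N,l)$. Throughout, $N$ exceeds an absolute constant and
$$3\le l\le\sqrt N,\qquad L:=l\sqrt N .$$
Note that $P$ is $L$-Lipschitz.

### A. Strategies

A *strategy* proceeds in rounds. In each round it selects at most $N^5$ action profiles. A point is *probed* if it differs from a selected profile in at most one coordinate. The strategy receives $P$ and its Jacobian at every probed point. After $n$ rounds it outputs a profile $x^{[n]}$.

A *deterministic* strategy makes its choices as arbitrary functions of the earlier answers. A *randomized* one may also use a random seed. All answers are pooled, so lower bounds in this model apply to every graph and every quantizer.

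### B. DoS attacks and holding controllers

Transmissions are attempted at times $k\Delta$, and DoS blocks all links simultaneously. Let $T_S(k)$ count the successful instants in $[0,k\Delta]$. Under the frequency and duration constraints of [5], with parameters $(\eta,\tau_D)$ and $(\kappa,T)$ satisfying $1/T+\Delta/\tau_D<1$, one has [1, Lemma 1]
$$T_S(k)\ge(1-1/T-\Delta/\tau_D)k-(\kappa+\eta\Delta)/\Delta .$$
We state our bounds in terms of $T_S(k)$, for an arbitrary fixed DoS sequence.

In a *holding controller*, player $i$ learns about its cost only by evaluating $P_i(\cdot,y_{-i})$, where $y_{-i}$ is its estimate of the other actions. The estimates are updated once per successful transmission and are frozen otherwise. In between, a player may try any number of its own actions, adaptively.

This class contains the controller of [1]. It also allows best responses and local gradient steps, as in [20], during attacks. The profile $x(k)$ of a holding controller is the output of a strategy with $T_S(k)+1$ rounds and $N$ profiles per round.

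### C. Quantizer

As in [1], $q_R$ rounds to the nearest integer in $[-R,R]$. Its error is at most $1/2$ on inputs of magnitude at most $R$.

## III. Design of the hard games

### A. A monotone chain

Fix an even $m\ge4$, and let
$$\lambda=\ln(2m^2),\qquad \mathcal S=\{p\in\mathbb R^m_{\ge0}:\|p\|_1\le1\}.$$
For $1\le t\le m$, call $z\in\mathbb R^m$ *$t$-quiet* if every $s>t$ satisfies
$$z_s-z_{s-1}<2/m\quad\text{or}\quad z_s<-11 .$$

**Lemma 1.** There exist a map $F:\mathbb R^m\to\mathcal S$, a point $z^*\in[-10,-1]^m$ and continuous maps $F^t:\mathbb R^t\to\mathbb R^t$ such that:

- a) $(z-z')^T(F(z)-F(z'))\ge\lambda^{-2}\|F(z)-F(z')\|_1^2$ for all $z,z'$;
- b) $F(z)=-z^*/(10m)$ whenever $\|z-z^*\|_\infty\le1/(2m)$;
- c) $F(z)=(F^t(z_1,\dots,z_t),0,\dots,0)$ whenever $z$ is $t$-quiet.

The proof is in Appendix A. Property c) makes the coordinates appear one at a time. Property a) implies
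$$\|F(z)-F(z')\|_1\le\lambda^2\|z-z'\|_\infty .\tag{1}$$
Thus the *total* response of all $m$ coordinates is only polylogarithmic. This is what allows a long chain to fit under Assumption 1.

### B. Embedding the chain

Let $b=1/(300\lambda\sqrt m)$. Let $U=[u_1\cdots u_m]\in\mathbb R^{N\times m}$ have orthonormal columns and entries of magnitude at most $a$. Let $\omega=(\omega_1,\dots,\omega_m)$, where each $\omega_j:\mathbb R^N\to\mathbb R$ is $b$-Lipschitz and $\omega_j(0)=0$. Put $w=Uz^*$, so that $\|w\|\le10\sqrt m$, and define
$$\psi(x)=\min\Big\{1,\frac{8\|x-w\|}{\sqrt m}\Big\},\qquad \chi(x)=\min\Big\{1,\max\Big\{0,2-\frac{\|x\|}{40m}\Big\}\Big\},$$
$$Z(x)=U^Tx-\psi(x)\omega(x),\qquad G(x)=10m\,\chi(x)\,UF(Z(x)).\tag{2}$$

The functions $\omega_j$ will be used to cancel the hidden coordinates at the probed points. The next lemma, proved in Appendix B, shows that this costs little monotonicity.

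**Lemma 2.** For all $x,y\in\mathbb R^N$:

- a) $\|Z(x)-Z(y)\|_\infty\le2\|x-y\|$;
- b) $(x-y)^T(G(x)-G(y))\ge-\frac12\|x-y\|^2$, and each $G_i$ is $21a\lambda^2m$-Lipschitz;
- c) $G(x)=0$ if $\|x\|\ge80m$, and $G(x)=-w$ if $\|x-w\|\le1/(4m)$;
- d) if $a\le b$ and $|u_s^Tx|\le a\|x\|$ for all $s>m/2$, then $\|x-w\|\ge\sqrt m/3$.

## IV. Main results

### A. The zooming-in factor of deterministic controllers

**Theorem 1.**

i) For every deterministic strategy and every $n\ge0$, some game in $\Gamma(N,l)$ with $\mathcal C^\infty$ costs has
$$\|x^{[n]}-x^*\|\ge\frac1{33}\exp\Big(-\frac{Cn\ln^4N}{l\sqrt N}\Big).\tag{3}$$
Consequently, suppose that a deterministic holding controller guarantees $\|x(k)-x^*\|\le C_0\gamma_1^{T_S(k)}$ for all $k$ and all games in $\Gamma(N,l)$, along some DoS sequence with $T_S(k)\to\infty$. Here $C_0$ may be any number independent of $k$ and of the game. Then
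$$1-\gamma_1\le\frac{C\ln^4N}{l\sqrt N}.\tag{4}$$

ii) On a connected graph of diameter $d$, there is a deterministic holding controller with the following properties. It sends at most $N$ symbols of $q_R$ per packet, with $R=\lceil6L\rceil$, and it never saturates. For every game in $\Gamma(N,l)$ and every DoS sequence,
$$\|x(k)-x^*\|\le\Big(1-\frac1{8l\sqrt N}\Big)^{\lfloor T_S(k)/(2d)\rfloor}.$$

*Proof.* For i), we nest rescaled copies of $G$, each of which delays the strategy by $m/2$ rounds. Their data are chosen while the strategy runs. Steps 1–5 prove i), and Step 6 proves ii).

**Step 1 (parameters).** Let $a=16\sqrt{\ln N/N}$, and let $m$ be the largest even integer not exceeding $c_0L/\ln^3N$. Since $L\le N$, we have $\lambda\le3\ln N$. For a small absolute constant $c_0$ and large $N$,
$$4\le m\le N/2,\qquad a\le b/2,\qquad126a\lambda^2m\le l.\tag{5}$$
Treat the output as the only profile selected in round $n+1$. Divide the rounds into epochs $\nu=0,\dots,M$ of $m/2$ rounds each, where $M=\lfloor2n/m\rfloor$. Round $n+1$ lies in epoch $M$, and later rounds select nothing.

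**Step 2 (the games).** Suppose that each epoch has a map $G^{(\nu)}$ of the form (2), with associated point $w^{(\nu)}$. Define
$$\sigma_\nu=\frac{(1000m^2)^{-\nu}}{11\sqrt m},\qquad o_0=0,\qquad o_{\nu+1}=o_\nu+\sigma_\nu w^{(\nu)},$$
$$\bar P(x)=x+\sum_{\nu=0}^M\sigma_\nu G^{(\nu)}\Big(\frac{x-o_\nu}{\sigma_\nu}\Big).\tag{6}$$

By Lemma 2c), term $\nu$ vanishes outside the closed ball $\mathcal K_\nu$ with center $o_\nu$ and radius $80m\sigma_\nu$. It is constant on the open ball $\mathcal D_\nu$ with center $o_{\nu+1}$ and radius $\sigma_\nu/(4m)$. These balls are nested:
$$\mathcal K_0\supset\mathcal D_0\supset\mathcal K_1\supset\mathcal D_1\supset\cdots .$$
Hence every point has a neighborhood on which at most one term of the sum is nonconstant. By Lemma 2b), $\bar P$ is $\frac12$-strongly monotone and has $(1+21a\lambda^2m)$-Lipschitz coordinates. This holds locally, and therefore globally by subdividing segments. Moreover, $\bar P(x)=x-o_{M+1}$ on $\mathcal D_M$.

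Let $\phi$ be a smooth even probability density supported in the open ball of radius $\sigma_M/(8m)$ about $0$. Put
$$P=2\,\phi*\bar P,\qquad f_i(x)=\int_0^{x_i}P_i(s,x_{-i})\,ds .$$
Convolution preserves both bounds, so (5) and $l\ge3$ give Assumptions 1 and 2. The NE is $x^*=o_{M+1}$, and $\|x^*\|\le10\sqrt m\sum_\nu\sigma_\nu\le1$. Thus the game belongs to $\Gamma(N,l)$.

**Step 3 (choosing the data).** Suppose that the epochs before $\nu$ are fixed. Work in the coordinates $(x-o_\nu)/\sigma_\nu$, and number the rounds of this epoch $t=1,\dots,m/2$. Let $Y_t$ consist of $0$ and all points probed in its first $t$ rounds. For $t>m/2$, put $Y_t=Y_{m/2}$.

For $t=1,\dots,m$, once $Y_t$ is known, choose a unit vector $u_t\perp u_1,\dots,u_{t-1}$ with
$$\|u_t\|_\infty\le a,\qquad|u_t^T(y-y')|\le a\|y-y'\|\quad\text{for all }y,y'\in Y_t.\tag{7}$$

To see that such a vector exists, note that $Y_t$ is covered by $N^7$ lines. The differences $y-y'$ therefore lie in $N^{14}$ subspaces of dimension at most three. It suffices to have $|u_t^Tv|\le a/\sqrt3$ when $v$ ranges over the coordinate vectors and over orthonormal bases of these subspaces.

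Draw $u_t$ uniformly from the unit sphere of $\{u_1,\dots,u_{t-1}\}^\perp$, a space of dimension at least $N/2$. By the spherical cap bound, each requirement fails with probability at most $2\exp(-Na^2/12)$. So (7) fails with probability at most $N^{-2}$.

Now define the McShane extension [15]
$$\omega_t(x)=\inf_{y\in Y_t}\{u_t^Ty+a\|x-y\|\}.$$
By (7), it is $a$-Lipschitz and equals $u_t^Tx$ on $Y_t$. In particular, $\omega_t(0)=0$.

Answer round $t$ as if the later epochs were absent from (6) and $G^{(\nu)}$ were replaced by
$$10m\,\chi(x)\sum_{j\le t}u_j\,F_j^t\big(u_1^Tx-\omega_1(x),\dots,u_t^Tx-\omega_t(x)\big).\tag{8}$$
This uses only data that have already been chosen.

**Step 4 (consistency).** Let $x$ be probed in round $t$, and let $\|x'-x\|\le1/(8m)$. For $s\ge t$, both $x$ and $0$ belong to $Y_s$. By (7) and Lemma 2d),
$$\|x-w^{(\nu)}\|\ge\sqrt m/3.\tag{9}$$
Thus $\psi(x)=\psi(x')=1$. Also $x'$ lies outside $\mathcal D_\nu$, so the terms of all later epochs vanish there.

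For $s\ge t$ we have $Z_s(x)=0$, and Lemma 2a) gives $|Z_s(x')|\le1/(4m)$. Hence $Z(x')$ is $t$-quiet. By Lemma 1c), $G^{(\nu)}(x')$ equals (8) at $x'$.

The values of $\bar P$ at these points $x'$ determine $P$ and its Jacobian at the probed point. So all the answers given are those of the final game.

**Step 5 (the error).** Applying (9) to the output yields
$$\|x^{[n]}-x^*\|\ge\sigma_M\sqrt m/3=\tfrac1{33}(1000m^2)^{-M}.\tag{10}$$
This implies (3). Taking $n=T_S(k)+1$ and letting $k\to\infty$ gives $\gamma_1\ge\exp(-C\ln^4N/L)$, and hence (4).

**Step 6 (the controller).** We quantize the extragradient method [14],
$$y=x-\frac{P(x)}{2L},\qquad x^+=x-\frac{P(y)}{2L}.$$
Since $\|x^+-y\|\le\frac12\|x-y\|$, expanding the squares gives
$$\begin{aligned}\|x^+-x^*\|^2&=\|x-x^*\|^2-\tfrac1LP(y)^T(y-x^*)-\|x-y\|^2+\|x^+-y\|^2\\&\le\|x-x^*\|^2-\tfrac1L\|y-x^*\|^2-\tfrac34\|x-y\|^2\\&\le\big(1-\tfrac1{2L}\big)\|x-x^*\|^2.\end{aligned}$$

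All players keep the same iterate $x$ and a bound $D\ge\|x-x^*\|$, initially $0$ and $1$. With $\theta=D/(3\sqrt N)$, they replace $P_i$ in both half-steps by $\theta q_R(P_i/\theta)$. The $N$ symbols of a half-step are flooded in $d$ successful transmissions, and all variables are held during DoS.

Each quantization error vector has norm at most $D/6$, and both evaluation points lie within $2D$ of $x^*$. Thus $|P_i|/\theta\le6L$, and no saturation occurs. Quantization moves $x^+$ by at most $\frac1{2L}\cdot\frac32\cdot\frac D6=\frac D{8L}$. The exact step contracts by $1-\frac1{4L}$, so $D$ can be replaced by $(1-\frac1{8L})D$. ∎

**Remark 1.** With $\mu=1$ and step size $\delta$, [1, Lemma 3] requires $\rho(\bar H)<\gamma_1<1$. Here $\bar H$ is a nonnegative $2\times2$ matrix with off-diagonal entries $\delta lN$ and with $\bar H_{22}\ge1-\delta$. The condition $\det(I-\bar H)>0$ forces $\delta<(lN)^{-2}$, so $1-\gamma_1<(lN)^{-2}$. By Theorem 1, the time constant can be lowered from more than $l^2N^2$ to $O(dl\sqrt N)$. No deterministic holding controller brings it below $cl\sqrt N/\ln^4N$, even with unlimited bandwidth and unlimited local steps during attacks.

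### B. The effect of randomization

**Theorem 2.**

i) For every randomized strategy and every $n\ge0$, some game in $\Gamma(N,l)$ has
$$\mathbb E\|x^{[n]}-x^*\|\ge\tfrac1{66}\exp\big(-Cn\ln^2N/N^{1/3}\big).$$

ii) There is a randomized strategy, using only the unquantized values of $P$ at its selected profiles, such that for all $n$ and all games in $\Gamma(N,l)$,
$$\mathbb E\|x^{[n]}-x^*\|\le2N\exp\Big(-\frac{cn}{(lN)^{1/3}\ln^2N}\Big).$$

*Proof.* Part ii) is proved in Appendix C. For i), repeat Steps 1–5 with $m$ the largest even integer not exceeding $c_0N^{1/3}/\ln N$. For small $c_0$, we have (5) and also $60a/b\le1/m$.

Draw every $u_t$ at random as in Step 3, but take $\omega_t(x)=b\|x\|$. The game is then independent of the strategy's seed. In the run answered by (8), all draws satisfy (7) with probability at least $(1-N^{-2})^{m(M+1)}\ge2^{-M-1}$.

On this event (9) still holds. Let $x$ be probed in round $t$, and let $s>t$.

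- If $\|x\|\le30/b$, then $Z_s(x)-Z_{s-1}(x)\le60a/b\le1/m$.
- If $\|x\|>30/b$, then $Z_s(x)\le(a-b)\|x\|\le-15$.

Hence $Z(x')$ is again $t$-quiet whenever $\|x'-x\|\le1/(8m)$. So on this event the game is admissible, the answers are consistent, and (10) holds. By averaging, some admissible game has expected error at least $\frac1{66}(2000m^2)^{-M}$. ∎

**Remark 2.** Several ingredients come from earlier work. Resisting oracles go back to [13], tilted chains for parallel queries to [10], and walls against distant queries to [11]. Smooth convex chains in the maximum norm appear in [12]. To our knowledge, the new ingredients are the non-potential chain of Lemma 1 and the cancellation in Step 3. The lower bounds for games in [21] are of a different kind, since they arise from noisy communication.

Theorem 2ii) uses Gaussian smoothing [16] and reweighted local models [11]. Its exponent is that of ball-oracle acceleration in convex minimization [17]; see [22] for related acceleration in minimax problems. We prove the monotone version that we need directly.

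## V. Quadratic games

The numerical example of [1] is a quadratic game. Such games cannot give Theorem 1, even against a strategy that reads a single value of $P$ per round. The reason is that Assumption 1 bounds the Frobenius norm of the Jacobian. Related effects are known for GMRES [19] and for matrix games [18].

**Proposition 1.** If a game in $\Gamma(N,l)$ has affine $P$, then GMRES, using one value of $P$ per round, satisfies
$$\|x^{[n+2]}-x^*\|\le L\exp\big(-n^{3/2}/(4L)\big),\qquad n\ge1 .$$

*Proof.* Write $P(x)=Jx-q$, and assume $q\ne0$. Both $\|q\|$ and the Frobenius norm of $J$ are at most $L$. One round gives $q$, and each further round gives one product with $J$.

Let $v_1=q/\|q\|,v_2,\dots$ be the orthonormal Arnoldi vectors, and let $\beta_j=v_{j+1}^TJv_j>0$. If the process ends within $n+1$ products, $x^*$ is found exactly. Otherwise $n\le N\le L^2$.

Define $\zeta_1=1,\zeta_2,\dots$ recursively so that $\sum_{i\le j+1}\zeta_iv_i$ is orthogonal to $Jv_1,\dots,Jv_j$. Put $S_j=\sum_{i\le j}\zeta_i^2$. The least residual over the span of $v_1,\dots,v_j$ is then $\|q\|/\sqrt{S_{j+1}}$.

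For $y=\sum_{i\le j}\zeta_iv_i$, orthogonality gives $y^TJy=-\beta_j\zeta_j\zeta_{j+1}$. By strong monotonicity,
$$S_{j-1}\le S_j\le\beta_j|\zeta_j\zeta_{j+1}|\le\beta_j(S_{j+1}-S_{j-1})/2 .$$
Multiply the inequalities $S_{j+1}/S_{j-1}\ge1+2/\beta_j$ over $j=2,\dots,n+1$. The mean of these $\beta_j$ is at most $L/\sqrt n$, and $\ln(1+2/\beta)$ is convex and decreasing. Therefore
$$S_{n+2}^2\ge(1+2\sqrt n/L)^n\ge\exp(n^{3/2}/L).$$
The claim follows from $\|x-x^*\|\le\|P(x)\|$. ∎

## VI. Conclusions and future research

For deterministic holding controllers on graphs of polylogarithmic diameter, the best worst-case value of $1-\gamma_1$ is $\mu/(l\sqrt N)$ up to logarithmic factors, when $3\le l/\mu\le\sqrt N$. The result is asymptotic in $N$, and we have not optimized the constants.

The sharp dependence on the graph remains open. So does the rate of randomized controllers with one evaluation per player, since the strategy of Theorem 2ii) uses many evaluations and unrestricted computation. Our bounds also leave out players who know their costs in closed form and explore other players' actions adaptively between transmissions.

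## Appendix

### A. Proof of Lemma 1

Define $h$ on $[0,1]$ by
$$h(0)=0,\qquad h'(s)=\frac1\lambda\ln\frac{s+m^{-2}}2 .$$
Then $-1\le h'\le0$ and $-s\le h(s)\le0$. For $p\in\mathcal S$, let $\bar p_j=\sum_{i>j}p_i$ and
$$\Phi_j(p)=\Big(\bar p_j+\frac1m\Big)h'(p_j)-\sum_{i<j}h(p_i)+2\sum_{i\le j}p_i+\frac{4j}m-8.\tag{11}$$
Each $\Phi_j$ takes values in $[-10,-1]$.

**Step 1 (strong monotonicity of $\Phi$).** In the quadratic form of the Jacobian $D\Phi$, the first two terms of (11) contribute the cross terms $\pm\sum_{i<j}h'(p_i)v_iv_j$. These cancel, leaving
$$v^TD\Phi(p)v=\sum_j\frac{\bar p_j+1/m}{\lambda(p_j+m^{-2})}v_j^2+\|v\|^2+\Big(\sum_jv_j\Big)^2\ge\frac1\lambda\sum_j\frac{v_j^2}{\pi_j},$$
where
$$\pi_j=\frac{p_j+m^{-2}}{\bar p_{j-1}+1/m+m^{-2}}\le\frac{p_j}{\bar p_{j-1}+1/m}+\frac1m\le\ln\frac{\bar p_{j-1}+1/m}{\bar p_j+1/m}+\frac1m .$$
The logarithms telescope, so $\sum_j\pi_j\le\ln(m+1)+1\le\lambda$. The Cauchy–Schwarz inequality and integration along a segment give
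$$(p-q)^T(\Phi(p)-\Phi(q))\ge\lambda^{-2}\|p-q\|_1^2.\tag{12}$$

**Step 2 (definition of $F$).** The map $-\Phi/(10m)$ sends $\mathcal S$ into itself. By Brouwer's theorem it has a fixed point $p^*$. Let
$$z^*=\Phi(p^*)=-10mp^*,\qquad\varphi(p)=\frac{\|p-p^*\|_1}{2m}.$$
Define $F(z)$ as the point $p\in\mathcal S$ satisfying
$$(\Phi(p)-z)^T(q-p)+\varphi(q)-\varphi(p)\ge0\quad\text{for all }q\in\mathcal S.\tag{13}$$
A solution exists by Brouwer's theorem, applied to
$$p\mapsto\arg\min_{q\in\mathcal S}\big\{\varphi(q)+\tfrac12\|q-p+\Phi(p)-z\|^2\big\}.$$
Adding the inequalities (13) for two solutions and using (12) proves uniqueness and a). If $\|z-z^*\|_\infty\le1/(2m)$, then $p^*$ satisfies (13), which proves b).

**Step 3 (the chain property).** Suppose that $p=F(z)\ne0$, and let $s$ be the last index with $p_s>0$. Testing (13) with $q=p-p_se_s$ gives
$$z_s\ge\Phi_s(p)-\frac1{2m}>-11 .$$
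If $s\ge2$, then $\bar p_s=0$ yields
$$\Phi_s(p)-\Phi_{s-1}(p)=\frac{h'(p_s)}m-\Big(p_s+\frac1m\Big)h'(p_{s-1})-h(p_{s-1})+2p_s+\frac4m\ge\frac3m .$$
Testing with $q=p+p_s(e_{s-1}-e_s)$ now gives $z_s-z_{s-1}\ge3/m-1/m=2/m$.

Consequently, if $z$ is $t$-quiet, $F(z)$ lies in the face $\{p\in\mathcal S:p_j=0\text{ for }j>t\}$ and solves (13) restricted to that face. The restricted problem involves only $z_1,\dots,z_t$. As in Step 2, it has a unique solution, which is Lipschitz in these variables. This solution defines $F^t$. ∎

### B. Proof of Lemma 2

The function $\psi$ differs from $1$ only in the ball $\|x-w\|\le\sqrt m/8$. There $|\omega_j|\le(81/8)b\sqrt m$. Hence $\psi\omega_j$ is $82b$-Lipschitz, and a) follows because $82b\le1$.

Let $v=F(Z(x))-F(Z(y))$. By Lemma 1a),
$$(x-y)^TUv\ge\lambda^{-2}\|v\|_1^2-82b\|v\|_1\|x-y\|\ge-(41\lambda b)^2\|x-y\|^2\ge-\frac{\|x-y\|^2}{40m}.$$
By (1) and a), we also have $|(Uv)_i|\le a\|v\|_1\le2a\lambda^2\|x-y\|$. Now write
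$$G(x)-G(y)=10m\big[\chi(x)Uv+(\chi(x)-\chi(y))\,UF(Z(y))\big].$$
Here $0\le\chi\le1$, the function $\chi$ is $1/(40m)$-Lipschitz, $\|UF\|\le1$ and $\|UF\|_\infty\le a$. Both claims in b) follow.

The first claim in c) holds by the definition of $\chi$. The second follows from $Z(w)=z^*$, a) and Lemma 1b), since $\chi=1$ on the ball in question.

Claim d) is immediate if $\|x\|\ge11\sqrt m$. Otherwise $|u_s^Tx|\le11b\sqrt m\le1/2$ for $m/2$ indices $s$, while $u_s^Tw\le-1$. Thus $\|x-w\|^2\ge m/8$. ∎

### C. Proof of Theorem 2ii)

Steps 1–5 halve a known bound on $\|x_0-x^*\|$. By rescaling, assume that this bound is $1$. Put
$$r=\frac1{4\sqrt{lN}},\qquad\epsilon=\frac r{100},\qquad K=\lceil r^{-2/3}\rceil .$$
Then $4K\epsilon\le1/8$.

**Step 1 (smoothing).** Let $A(x)=\mathbb EP(x+r\xi)$, where $\xi$ is standard Gaussian. The map $A$ is $1$-strongly monotone and $L$-Lipschitz. Let $\bar x$ be its zero. Strong monotonicity of $P$ and Gaussian integration by parts give
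$$\|\bar x-x^*\|^2\le\mathbb E\,P(\bar x+r\xi)^T(\bar x+r\xi-x^*)=r^2\,\mathbb E\operatorname{div}P(\bar x+r\xi)\le r^2lN=\tfrac1{16}.$$

**Step 2 (a local model in one round).** For any center $y$ and any $\|v\|\le1$,
$$A(y+rv)=P(y)+\mathbb E\big[(P(y+r\xi)-P(y))\exp(v^T\xi-\|v\|^2/2)\big].$$
Each coordinate of the integrand has second moment at most $3l^2r^2(N+4)$.

Take an $\epsilon/(4L)$-net of the ball of radius $r$ about $y$, with $\exp(O(N\ln N))$ points. Estimate each coordinate of $A$ at each net point by the median of $O(N\ln N)$ means of $O(l^2N^2)$ samples. The same samples serve all net points, so at most $N^5$ profiles are needed. By the Chebyshev, Hoeffding and union bounds, all vector errors are at most $\epsilon/2$ with probability at least $1-\exp(-N)$.

Interpolating by a partition of unity gives a continuous map within $\epsilon$ of $A$ on the whole ball. Steps 3–5 assume that all such models are accurate.

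**Step 3 (a basic solver).** Let $B$ be $A$ plus a known monotone affine map, and let $z$ be its zero. We claim that, starting from $y$, a point with $\|B\|\le\epsilon$ can be found within
$$2+\|y-z\|^2/r^2\tag{14}$$
rounds.

Build a model $\hat B$ on the ball about $y$, and let $y'$ solve its variational inequality on that ball. If $\hat B(y')=0$, stop. Otherwise $\|y-y'\|=r$ and $\hat B(y')$ is a positive multiple of $y-y'$; repeat from $y'$.

If the solver does not stop and $\|y'-z\|\ge\epsilon$, then
$$\hat B(y')^T(y'-z)\ge\|y'-z\|^2-\epsilon\|y'-z\|\ge0 .$$
Hence $\|y'-z\|^2\le\|y-z\|^2-r^2$. Once a center is within $\epsilon$ of $z$, the next round must stop, since otherwise this inequality would apply with a negative right side. This proves (14).

**Step 4 (proximal steps with prediction).** For $\alpha\ge1$, let $B_\alpha(x)=A(x)+(\alpha-1)(x-x_0)$, which is $\alpha$-strongly monotone. We reduce $\|B_\alpha\|$ from $2\alpha$ to $\alpha/4$ in $O(K)$ rounds.

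Given $y_t$, let $y_t^+$ be the zero of $B_\alpha(\cdot)+\alpha K(\cdot-y_t)$. Write
$$g_t=B_\alpha(y_t),\qquad g_t^+=B_\alpha(y_t^+)=\alpha K(y_t-y_t^+).$$
Strong monotonicity gives $(g_t-g_t^+)^Tg_t^+\ge\|g_t^+\|^2/K$, so
$$\|g_t\|^2\ge(1+2/K)\|g_t^+\|^2+\|g_t-g_t^+\|^2.\tag{15}$$

Use one round to find $\hat g_t$ within $\epsilon$ of $g_t$. Apply Step 3 to the proximal equation, starting from $y_t-\hat g_t/(\alpha K)$, and call the result $y_{t+1}$. Then
$$\|(g_{t+1}-g_t^+)+\alpha K(y_{t+1}-y_t^+)\|\le\epsilon .$$
The two summands have a nonnegative inner product, so $\|g_{t+1}-g_t^+\|\le\epsilon$.

Run $4K$ steps from $\|g_0\|\le2\alpha$. By (15), all $g_t$ and $g_t^+$ have norm at most $3\alpha$, and
$$\|g_{4K}\|\le2\alpha(1+2/K)^{-2K}+4K\epsilon\le\alpha/4,$$
$$\sum_t\|g_t-g_t^+\|^2\le4\alpha^2+24K\alpha\epsilon\le5\alpha^2 .$$
The starting point of step $t$ is within $(\|g_t-g_t^+\|+\epsilon)/(\alpha K)$ of $y_t^+$. By (14), the total number of rounds is $O(K+(Kr)^{-2})=O(K)$.

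**Step 5 (removing the regularization).** By monotonicity, the zero of every $B_\alpha$ lies within $\|\bar x-x_0\|\le5/4$ of $x_0$. So $\|B_{2\alpha}(x)\|\le\alpha/2$ implies $\|x-x_0\|\le3/2$, and hence $\|B_\alpha(x)\|\le2\alpha$.

Start at $x_0$ with the least power of two $\alpha\ge L$, for which $\|B_\alpha(x_0)\|\le2\alpha$. Apply Step 4 for $\alpha,\alpha/2,\dots,1$. After $O(K\ln N)$ rounds we have $\|A(x)\|\le1/4$. By Step 1, $\|x-x^*\|\le1/2$.

**Step 6 (iteration).** From the current point $x$, use the bound $\|x-x^*\|\le\|P(x)\|$ and perform $\lceil\log_2(2L)\rceil$ halvings. Abort if they exceed their budget of $O(K\ln^2N)$ rounds. Keep whichever of the old and new points has the smaller $\|P\|$.

With probability at least $1/2$, all models are accurate and $\|P\|$ is halved. Each repetition therefore multiplies $\mathbb E\|P(x)\|$ by at most $3/4$. Since $\|P(0)\|\le L\le N$ and $K=O((lN)^{1/3})$, the claim follows. ∎
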